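# The Sample Cost of Causal Layering via Conditional Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Feigenbaum et al. (2024) recover a causal layering of a discrete model with injective noise from quadratically many calls to a conditional entropy oracle, provided the noise entropies are known or monotone. We ask what any algorithm can achieve under their assumptions when it has samples instead of an oracle. Suppose that each variable takes at most $q$ values, the data has at most $M$ joint outcomes, and sources are separated from non-sources by an entropy margin $\gamma$. For large $q$ and small $\gamma$, we show that the sample complexity as $M\to\infty$ is $M^{1-\Theta(1/\kappa)}$, where $\kappa=\min\{q,(q/\gamma)^{1/3}\}$. The lower bound holds even when all noise entropies are equal and known. In contrast, $O(M^{2/3}\log M)$ samples suffice when the noise distributions are equal or known. For known entropies and sufficiently large alphabets, their source removal algorithm, run with a standard entropy estimator, is optimal up to one logarithmic factor.

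## 1 Introduction

A layering of a causal graph arranges the variables so that every cause comes before its effects. Feigenbaum et al. (2024) find one by repeatedly removing sources (their algorithm SOUR) or sinks (SIR). SOUR rests on a simple fact about injective noise. Given the variables already removed, a source has exactly the entropy of its noise, and a non-source has more. An attraction of the method is how little it asks for. It needs neither sparsity nor a functional form, and it replaces known or identical noise *distributions* by known or monotone noise *entropies*.

The algorithms access the data through an oracle. Estimating the entropy of a general distribution on $M$ points takes on the order of $M/\log M$ samples, and with $n$ variables of $q$ values each, $M$ can be $q^n$. Some exponential cost is to be expected without sparsity. However, injective noise is a strong restriction: the conditional distributions of a source are all rearrangements of a single distribution. One may hope to detect this far more cheaply than by estimating entropies, for instance by inspecting pairs of samples that agree on the removed variables.

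In this paper, we determine how much can be saved. Let $\gamma$ be the margin by which a non-source's conditional entropy exceeds its noise entropy. If the noise distributions are known or identical, pairs of samples are indeed enough, and $O(M^{2/3}\log M)$ samples suffice for all fixed $q$ and $\gamma$. Under each of the noise entropy assumptions of Feigenbaum et al., the answer is instead
$$M^{1-\Theta(1/\kappa)},\qquad \kappa=\min\{q,(q/\gamma)^{1/3}\},$$
with absolute constants in the $\Theta$. Thus, even at a constant margin, weakening distributions to entropies drives the exponent from at most $2/3$ toward $1$ as $q$ grows. For fixed $q$, we give a variant of SOUR that saves a polynomial factor over entropy estimation. Once $q$ is at least of order $(n\log q)^3$, no algorithm for known entropies saves more than a factor $O(n\log q)$, which is logarithmic in the sample size. The lower bounds apply to all algorithms, regardless of running time.

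The cube root comes from a question about entropy alone. If two distributions on $r$ points have the same first $k$ power sums, how different can their entropies be? Uniform polynomial approximation gives the bound $O(r/k^2)$. We show that the answer is $\Theta(r/k^3)$ for $16k\le r\le k^3$.

Sections 2 and 3 give the definitions and assumptions. Section 4 answers the question about power sums. Section 5 turns one half of the answer into lower bounds for layering, and Section 6 turns the other half into an algorithm and states the resulting sample complexity (Theorem 4). Section 7 lists what remains open.

### 1.1 Related Literature

Feigenbaum et al. (2024) count oracle calls and do not study samples. The closest finite-sample work is by Gao and Aragam (2021), who learn Bayesian networks under conditions that include equal conditional entropies. Their bounds are exponential in the size of a Markov boundary, and they ask for lower bounds. Our hard models have equal conditional entropies, though they lie outside the binary, strictly positive setting of that paper's main text. The lower bounds of Ghoshal and Honorio (2017) concern recovery of the whole graph and come from counting graphs.

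We borrow several ideas from distribution testing. Canonne et al. (2017) use a set of uniform parents as a pointer into a table of random distributions. Canonne et al. (2018) test conditional independence by summing unbiased estimates of squares over the values of the conditioning variable, and prove lower bounds by making rarely seen values uninformative. Moment matching is a standard route to lower bounds (Raskhodnikova et al., 2009). In particular, Acharya et al. (2017) use pairs of vectors with equal power sums for Rényi entropy. The $M/\log M$ rate for entropy estimation is due to Valiant and Valiant (2011), and its connection with polynomial approximation to Wu and Yang (2016) and Jiao et al. (2015).

The priors of Wu and Yang draw the individual probabilities at random. We cannot do so, because injective noise requires exactly the same list of probabilities for every value of the parents. This integrality constraint is what produces $k^3$ in place of $k^2$. Życzkowski (2003) bounds entropy using the second and third power sums, and Gates (2026) shows that finitely many power sums do not generally determine it. We have not found the rate $r/k^3$ in the literature.

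## 2 Preliminaries

### 2.1 Graph Theory

Let $G=(V,E)$ be a DAG with $n$ nodes, and let $Par(v)$ be the set of parents of $v$. A *layering* is an ordered partition of $V$ in which every edge goes from an earlier part to a later one. A set $A\subseteq V$ is *ancestral* if it contains the parents of all its members. For ancestral $A$, we call $v\notin A$ a *source after $A$* if $Par(v)\subseteq A$, and a *non-source after $A$* otherwise. Every non-source after $A$ has an ancestor that is a source after $A$. Starting from $A=\emptyset$ and repeatedly adding a source after $A$ keeps $A$ ancestral and produces a layering. This is the scheme of SOUR.

### 2.2 Causality

We identify nodes with random variables taking values in $[q]=\{1,\dots,q\}$. They satisfy $v=f_v(Par(v),N_v)$ for independent discrete noises $N_v$. The noise is *injective* if $f_v$ is one-to-one in $N_v$ for each value of the parents. In that case we regard the law $\nu_v$ of $N_v$ as a distribution on $[q]$. Logarithms are natural, $H$ is entropy, $I$ is mutual information, and $h_v=H(N_v)$.

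**Lemma 1.** *Suppose the noise is injective. Let $A$ be ancestral, let $v\notin A$, and let $P_a$ be the law of $v$ given $A=a$. Then $P_a$ is a mixture of rearrangements of $\nu_v$, and it is a single rearrangement if $v$ is a source after $A$. Moreover,*
$$H(v|A)-h_v=I(v;Par(v)|A).$$

*Proof.* The set $A\cup Par(v)$ contains neither $v$ nor a descendant of $v$, so it is independent of $N_v$. Given its value, $v$ is a one-to-one function of $N_v$. Hence $H(v|A\cup Par(v))=h_v$, and averaging over the parents outside $A$ gives the claims about $P_a$. ∎

## 3 Assumptions

Throughout, $q\ge2$ and $0<\gamma\le1/1260$. We have not optimized any constants.

**Assumption Collection 1 (global assumptions).** All models satisfy the following.

- **1.1** *Faithfulness:* every conditional independence among the variables corresponds to a d-separation in $G$.
- **1.2** *Injective noise*, as defined above.
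- **1.3** *Non-constant noise:* $h_v>0$ for all $v$.
- **1.4** *Directed-faithfulness:* no descendant of $v$ is independent of $N_v$.
- **1.5** *Margin:* $H(v|A)\ge h_v+\gamma$ whenever $v$ is a non-source after an ancestral set $A$.
- **1.6** *Size:* the joint distribution is supported on at most $M$ outcomes.

Assumptions 1.1–1.4 are taken from Feigenbaum et al. The other two only name parameters. By Lemma 1, every faithful model has some positive margin, and $M=q^n$ is always valid. Distinct noise vectors produce distinct outcomes, so $2^n\le M$.

**Assumption Collection 2 (noise entropy assumptions).** These are used only where stated.

- **2.1** *Known:* the algorithm is given every $h_v$.
- **2.2** *Weakly increasing:* $h_u\le h_v$ whenever $u$ is an ancestor of $v$.
- **2.3** *Strictly increasing:* $h_u<h_v$ whenever $u$ is an ancestor of $v$.
- **2.4** *Equal and known:* all $h_v$ are equal, and the algorithm is given their value.

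The first three are those of Feigenbaum et al. Assumption 2.4 implies 2.1 and 2.2, and 2.3 implies 2.2. It is therefore enough to prove lower bounds under 2.3 and 2.4, and upper bounds under 2.1 and 2.2.

**Assumption Collection 3 (noise distribution assumptions).** These are used for comparison.

- **3.1** *Known:* the algorithm is given every $\nu_v$.
- **3.2** *Identical:* all noises have the same distribution.

Under a chosen assumption from Collection 2 or 3, the *sample complexity* $m^*=m^*(q,\gamma,M)$ is the least number of i.i.d. samples from which some algorithm outputs a layering with probability at least $2/3$ on every model. The algorithm may be randomized and knows $q,\gamma,M$. We write $m_n^*$ for the same quantity over models with exactly $n$ variables and $M=q^n$.

Feigenbaum et al. also use the assumption *injective noise plus one*: for every parent $u$ of $v$, the function $f_v$ is one-to-one in $(u,N_v)$ when the other parents are fixed. We leave it out because it is very restrictive when combined with faithfulness.

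**Lemma 2.** *Under faithfulness and injective noise plus one, a node that has a child has no other child and no parent. Thus $G$ is a disjoint union of stars directed toward their centers.*

*Proof.* Let $u\to v$. Then $u$ is a function of $C=\{v\}\cup(Par(v)-\{u\})$, so it is independent of every other variable given $C$. By faithfulness, all neighbors of $u$ lie in $C$. A second child $w$ of $u$ would therefore be a parent of $v$. By symmetry $v$ would be a parent of $w$, giving a cycle. A parent of $u$ would also be a parent of $v$, and so would have two children. ∎

## 4 Entropy Bounds

The power sum $p_j(\alpha)=\sum_i\alpha_i^j$ is the probability that $j$ independent draws from $\alpha$ coincide. If the symbols are relabeled at random, $k$ draws carry information only about $p_1,\dots,p_k$. Define
$$\Delta(r,k)=\max\{H(\beta)-H(\alpha):\ \alpha,\beta\text{ are distributions on }[r],\ p_j(\alpha)=p_j(\beta)\text{ for }1\le j\le k\}.$$

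We begin with some intuition. Polynomials of degree $k$ approximate $x\log x$ on $[0,L]$ with error of order $L/k^2$. A fixed distribution has fewer than $k$ entries above $1/k$, and a polynomial of degree $O(k)$ can fit these exactly. Only $L=1/k$ remains, which suggests an error of $1/k^3$ per entry.

To attain this error, we first build an example in which entries have fractional multiplicities. We then round it with the following lemma, a classical argument from the Markov moment problem (see Krein and Nudelman, 1977).

**Lemma 3.** *For every measurable $\rho:(0,1)\to[0,1]$ and $k\ge1$, there is a step function $\chi:(0,1)\to\{0,1\}$ with at most $k$ jumps such that*
$$\int_0^1y^i\chi\,dy=\int_0^1y^i\rho\,dy\quad(0\le i<k),\qquad\int_0^1\chi\log y\,dy\ge\int_0^1\rho\log y\,dy.$$

*Proof.* Map each measurable function from $(0,1)$ to $[0,1]$ to its integrals against $1,y,\dots,y^{k-1},\log y$. The image is convex, and it is compact by weak-* compactness. Starting at the image of $\rho$, increase the last coordinate as far as possible. We reach a boundary point, which is the image of some $\chi$.

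A supporting hyperplane at this point gives a nonzero function $g(y)=P(y)+c\log y$, with $P$ a polynomial of degree less than $k$, such that $\chi$ maximizes $\int g\chi$. Either $g$ is a nonzero constant, or $yg'(y)$ is a nonzero polynomial of degree less than $k$. By Rolle's theorem, $g$ has at most $k$ zeros. Hence $\chi=\mathbf 1[g>0]$ almost everywhere, and this function has at most $k$ jumps. ∎

**Theorem 1 (entropy bounds).** *Let $r,d,k$ be positive integers.*

- **1.1** *$\Delta(r,r)=0$ and $\Delta(r,4d)\le r/(2d^3)$.*
- **1.2** *If $0<\varepsilon\le1/630$ and $r\ge8k+1512\,\varepsilon k^3$, then $\Delta(r,k)>\varepsilon$.*

Taking $d=\lfloor k/4\rfloor$ and $\varepsilon=r/(3024k^3)$ gives $\Delta(r,k)=\Theta(r/k^3)$ for $16k\le r\le k^3$.

*Proof.* **1.1.** By Newton's identities, the first $r$ power sums determine $r$ numbers up to order. This proves the first claim.

For the second, let $\alpha,\beta$ share their first $4d$ power sums. With $T_d$ the Chebyshev polynomial, set
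$$\omega(x)=T_d(1-2dx)\prod_{i:\,\alpha_i>1/d}(1-x/\alpha_i).$$
Its degree is less than $2d$. We have $|\omega(\alpha_i)|\le1$ for all $i$, because $\omega$ vanishes at the entries above $1/d$ and every factor is bounded by $1$ in absolute value on $[0,1/d]$. Since $T_d$ is convex on $[1,\infty)$ with $T_d(1)=1$ and $T_d'(1)=d^2$, we also have $\omega(-u)\ge1+2d^3u$ for $u\ge0$. For $x\ge0$, it follows that
$$e(x):=\int_0^\infty\frac{u}{u+x}\,\frac{\omega(x)^2}{\omega(-u)^2}\,du\qquad\text{satisfies}\qquad0\le e(x)\le\frac{\omega(x)^2}{2d^3}.$$

Let $\varphi(x)=-x\log x+e(x)$. Using $-x\log x=\int_0^\infty\big(\frac{x}{u+x}-\frac{x}{u+1}\big)du$, we get
$$\varphi(x)=\int_0^\infty\left(1-\frac{x}{u+1}+\frac{u}{\omega(-u)^2}\cdot\frac{\omega(x)^2-\omega(-u)^2}{x+u}\right)du.$$
For each $u>0$, the integrand is a polynomial in $x$ of degree at most $4d$. The integral converges for every $x\ge0$, so by Lagrange interpolation $\varphi$ is also such a polynomial. Therefore
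$$H(\beta)\le\sum_{i=1}^r\varphi(\beta_i)=\sum_{i=1}^r\varphi(\alpha_i)\le H(\alpha)+\frac r{2d^3}.$$

**1.2.** *Fractional multiplicities.* Write $\psi(x)=x\log x$ and $x(\theta)=\sin^2(\theta/2)=(1-\cos\theta)/2$. Multiplying the Fourier series $\log x(\theta)=-2\log2-2\sum_{l\ge1}\cos(l\theta)/l$ by $x(\theta)$ gives
$$\psi(x(\theta))=a_0+a_1\cos\theta+\sum_{l\ge2}\frac{\cos l\theta}{l^3-l}\tag{1}$$
for some constants $a_0,a_1$. Consider the Jackson kernel
$$F(\theta)=\left(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\right)^4.$$
It is a trigonometric polynomial of degree $2k-2$, with nonnegative Fourier coefficients that sum to $1$. For $-3k<j\le3k$, put
$$\theta_j=\frac{\pi j}{3k},\qquad x_j=x(\theta_j),\qquad w_j=(-1)^jF(\theta_j).$$

The sum $\sum_j(-1)^je^{\mathrm il\theta_j}$ equals $6k$ if $l$ is an odd multiple of $3k$, and $0$ otherwise. For $i\le k$, the degree of $F(\theta)x(\theta)^i$ is less than $3k$. Hence
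$$\sum_jw_jx_j^i=0\qquad(1\le i\le k).\tag{2}$$
Now consider the Fourier coefficients of $F(\theta)\psi(x(\theta))$ at odd multiples of $3k$. They involve only terms of (1) with $l\ge k+2$, so they are nonnegative. Those at $\pm3k$ involve only $l\le5k$, so each is at least $1/(2(5k)^3)$. Thus
$$\sum_jw_j\psi(x_j)\ge\frac{6}{125k^2}>\frac1{21k^2}.\tag{3}$$
Finally, $|\sin(\theta_j/2)|\ge|j|/(3k)$. For $j\ne0$, this gives $|w_j|\le\min\{1,81/j^4\}$ and $|w_j|x_j\le9/(k^2j^2)$. Since $w_0=1$ and $x_0=0$,
$$\sum_j|w_j|\le9,\qquad\sum_j|w_j|x_j\le30/k^2.\tag{4}$$

*Rounding.* Let $t=168\,\varepsilon k^3$, and define $\xi_0(y)=t\sum_jw_j\mathbf 1[y<x_j]$ on $(0,1)$. Apply Lemma 3 to $\rho=\xi_0-\lfloor\xi_0\rfloor$, and let $\xi=\lfloor\xi_0\rfloor+\chi$. This step function is integer-valued, so almost everywhere
$$\xi(y)=\sum_zc_z\mathbf 1[y<z]$$
with integers $c_z$. Here $z$ ranges over at most $4k$ points of $(0,1]$: the points $x_1,\dots,x_{3k}=1$ and the jumps of $\chi$. Since $|\xi-\xi_0|\le1$, each $c_z$ is within $2$ of $t\sum_{j:x_j=z}w_j$. By (4),
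$$\sum_z|c_z|\le9t+8k\le r,\qquad\sum_z|c_z|z\le30t/k^2+8k.$$
Integrate $\xi$ and $\xi_0$ against the derivatives of $y^i$ and of $\psi(y)$. Lemma 3, (2) and (3) give
$$\sum_zc_zz^i=0\quad(1\le i\le k),\qquad\sum_zc_z\psi(z)>\frac t{21k^2}.$$

*Normalizing.* Form one list with $c_z$ copies of each $z$ for which $c_z>0$, and another with $-c_z$ copies of each $z$ for which $c_z<0$. Each has at most $r$ entries, and they have the same first $k$ power sums. In particular, they have the same sum $\sigma$, with $0<\sigma\le15t/k^2+4k$. Divide them by $\sigma$ and pad with zeros to obtain $\alpha$ and $\beta$, respectively. Then
$$H(\beta)-H(\alpha)=\frac1\sigma\sum_zc_z\psi(z)>\frac{t}{315t+84k^3}=\frac{2\varepsilon}{630\varepsilon+1}\ge\varepsilon.\qquad∎$$

## 5 Causal Layering Lower Bounds

Our hard models contain two variables $X\to Y$ that share all other variables as parents. We call a value of those parents a *context*. The dependence between $X$ and $Y$ is carried by a symmetric pair of bits, which by itself gives $Y$ the smaller noise entropy. We restore the balance by attaching noise $\alpha$ to $X$ and noise $\beta$ to $Y$, taken from Theorem 1.2 and relabeled at random in each context. The direction of the edge is then invisible until some context has been seen $k+1$ times.

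We first give a template that enforces the global assumptions. Let $n\ge4$ and $b\ge2$. Let $S=(S_1,\dots,S_{n-2})$ have independent coordinates, uniform on $\{0,\dots,b-1\}$, each equal to its own noise. Write $|s|=\sum_is_i$ and
$$D(s)=\big(|s|\bmod2,\ \mathbf 1[|s|\le1]\big).$$
Thus $D(s)=(0,1)$ exactly when $s=0$, and $D(s)=(1,1)$ exactly when $s$ is a unit vector. Let $Z$ and $Z'$ each equal $D(S)$ or a blank symbol $\bot$, according to two independent fair coins. For further independent noises $W,W'$, set
$$U=f_S(W),\qquad U'=g_S(U,W'),\qquad X=(U,Z),\qquad Y=(U',Z'),$$
where every $f_s$ and every $g_s(u,\cdot)$ is one-to-one. The noise of $X$ consists of $W$ and the first coin, and the noise of $Y$ consists of $W'$ and the second coin. The graph has the edge $X\to Y$ and all edges $S_i\to X$ and $S_i\to Y$.

**Lemma 4.** *Suppose that (i) $I(U;U'|S=s)\ge\gamma$ for every $s$, and (ii) some value $(u,u')$ of $(U,U')$ has positive probability in every context. Then the model satisfies Assumptions 1.1–1.5.*

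*Proof.* The noise is injective and non-constant by construction.

For faithfulness, it suffices to show that any two variables that are d-connected given a set $C$ are dependent given $C$. Two coordinates of $S$ are d-separated if $C\subseteq S$, so three cases remain. In each, we condition on the value $0$ for every coordinate of $S$ in $C$.

1. *The pair is $S_i,S_j$, and $C$ contains $X$ or $Y$.* Condition also on $X=(u,(1,1))$ if $X\in C$, and on $Y=(u',(1,1))$ if $Y\in C$. By (ii), the events $S_i=1$ and $S_j=1$ each have positive probability. They cannot occur together.
2. *The pair is $S_i,X$.* If $Y\in C$, condition also on $Y=(u',\bot)$. The events $S_i=1$ and $Z=(0,1)$ each have positive probability and cannot occur together. The pair $S_i,Y$ is handled in the same way.
3. *The pair is $X,Y$.* If $C=S$, use (i). Otherwise, the events $Z=(0,1)$ and $Z'=(1,1)$ each have positive probability and cannot occur together.

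For directed-faithfulness, case 2 covers the noise of each $S_i$. The event $Z'=(0,1)$ is determined by $Y$, is independent of $(W,W')$, and forces $S=0$. Given this event, $W$ and $U'$ are dependent by (i). So $N_X$ and $Y$ are dependent.

For the margin, we use Lemma 1. If $A=S$, the only non-source is $Y$, and $I(Y;X|S)\ge\gamma$ by (i). Any other ancestral set with a non-source is a subset of $S$ missing some $S_i$. Then
$$I(X;S|A)\ge I(Z;S|A)=\tfrac12H(D(S)|A)\ge\tfrac12H(S_i\bmod2)>\tfrac14,$$
because each parity has probability at least $1/3$. The same bound holds for $Y$. ∎

**Theorem 2 (lower bounds).** *Let $k\ge1$ be an integer and let $r=\lceil8k+3024\gamma k^3\rceil+1$.*

- **2.1** *Under Assumption 2.3 or 2.4, if $q\ge20r$ and $M\ge q^4$, then*
$$m^*>\frac{k+1}{11}\left(\frac M{q^3}\right)^{1-1/(k+1)}.$$
- **2.2** *Under Assumption 2.1, if $q\ge20r$ and $n\ge4$, then*
$$m_n^*>\frac{k+1}{11}\left(\frac{q^{n-1}}{20r}\right)^{1-1/(k+1)}.$$
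- **2.3** *Under Assumptions 3.1 and 3.2 together, if $q\ge15$ and $M\ge256$, then $m^*>\sqrt M/16$.*

*Proof.* The first two parts use the same construction.

*The model.* Theorem 1.2 gives two distributions on $[r-1]$ with the same first $k$ power sums and an entropy difference greater than $2\gamma$. Scale both by a factor less than $1$, and put the remaining mass on a new symbol $0$. This scales the entropy difference by the same factor. We thus obtain $\alpha,\beta$ on $\{0,\dots,r-1\}$ with the same first $k$ power sums and
$$\alpha_0=\beta_0>0,\qquad H(\beta)-H(\alpha)=2\gamma.$$

Let $W=(B,J,T)$ and $W'=(B',J',T')$ have independent components, as follows.

- $B$ is a fair bit, and $B'$ is a bit of entropy $\log2-\iota$, where $\iota\in\{\gamma,2\gamma\}$.
- $J$ and $J'$ have the same distribution on $[R]$, whose largest probability is $\mu$.
- $T\sim\alpha$ and $T'\sim\beta$.

For each context $s$ and each $j\in[R]$, take permutations $\pi_{s,j},\pi'_{s,j}$ of $\{0,\dots,r-1\}$ that fix $0$. Set
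$$U=(B,\ J,\ \pi_{S,J}(T)),\qquad U'=(B\oplus B',\ J',\ \pi'_{S,J'}(T')).$$
Then $I(U;U'|S=s)=\iota$, and condition (ii) holds because the symbol $0$ is fixed. So Lemma 4 applies for every choice of the permutations. The variables $X$ and $Y$ have a common alphabet of size $10Rr$, and
$$h_X=2\log2+H(J)+H(\alpha),\qquad h_Y=h_X+2\gamma-\iota.\tag{5}$$

*Indistinguishability.* Choose the permutations independently and uniformly, and then draw $m$ samples. Call the data *sparse* if no value of $(S,J)$ and no value of $(S,J')$ occurs more than $k$ times. We claim that the law of the data, restricted to this event, is unchanged when $X$ and $Y$ are exchanged.

The joint law of $(S,J,Z,J',Z')$ is unchanged by the exchange, and so is the event of being sparse. Condition on these values in all samples. The pairs $(B,B\oplus B')$ are independent of the rest of the data and have a symmetric law. The third coordinates of $U$ and $U'$ fall into independent groups, one for each permutation, and each group has size at most $k$.

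It remains to check that the law of a group is the same for $\alpha$ as for $\beta$. Take a word with $l_0$ zeros and $d$ distinct nonzero symbols, of multiplicities $l_1,\dots,l_d$. Its probability under $\alpha$ is
$$\frac{\alpha_0^{l_0}}{(r-1)(r-2)\cdots(r-d)}\sum_{\substack{i_1,\dots,i_d\in[r-1]\\ \text{distinct}}}\alpha_{i_1}^{l_1}\cdots\alpha_{i_d}^{l_d}.$$
The sum is a symmetric polynomial of degree at most $k$ in $\alpha_1,\dots,\alpha_{r-1}$, so it is determined by their first $k$ power sums. The probability is therefore the same under $\beta$, which proves the claim.

Let $K=b^{n-2}$, and suppose that
$$m\le\frac{k+1}{11}(K/\mu)^{1-1/(k+1)}.\tag{6}$$
By a union bound, the data fails to be sparse with probability at most
$$2\binom m{k+1}(\mu/K)^k\le2(e/11)^{k+1}<1/8.$$
Now consider the mirror model, in which the names $X$ and $Y$ are exchanged. By the claim, the two laws of the data are within $1/8$ in total variation. A correct algorithm places $X$ before $Y$ with probability at least $2/3$ under one law and at most $1/3$ under the other. So no algorithm succeeds under (6), provided it is given the same noise information in both models. This proviso holds under Assumption 2.3, where nothing is given. It also holds under Assumptions 2.1 and 2.4 when $\iota=2\gamma$, since then $h_X=h_Y$.

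**2.1.** Take $R=2$. For Assumption 2.3, take $\iota=\gamma$ and $b=2$. By (5), $h_{S_i}<h_X<h_Y$.

For Assumption 2.4, take $\iota=2\gamma$. As the law of $J$ varies, $e^{h_X}$ covers an interval $[y,2y]$ with $4\le y\le4r$. Choose that law so that $e^{h_X}$ is an integer, and let $b$ be this integer. Then $b\le q$, and all noise entropies equal $\log b$.

In both cases, take the largest $n$ with $b^{n-2}q^2\le M$. Then $n\ge4$, Assumption 1.6 holds, and $K/\mu\ge K\ge M/q^3$. Apply (6).

**2.2.** Take $\iota=2\gamma$, $b=q$ and $R=\lfloor q/(10r)\rfloor$, with $J$ uniform. Then $K/\mu=q^{n-2}R\ge q^{n-1}/(20r)$. Apply (6).

**2.3.** Use the template with $b=4$ and fair bits $W,W'$, so that every noise is uniform on four points. For bits $a_s,a'_s$, set
$$U=(W,\ W\cdot a_S),\qquad U'=(W',\ W'\cdot(W\oplus a'_S)).$$
Each lies in the same set of three values, so $X$ and $Y$ have an alphabet of size $15$. We have $I(U;U'|S=s)=\frac12\log2$, and $U=U'=(0,0)$ is possible in every context. So Lemma 4 applies.

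Choose all $a_s,a'_s$ independently and uniformly. In a context seen once, $U$ and $U'$ are then independent and identically distributed. Hence the data law is symmetric in $X$ and $Y$ on the event that no context repeats. Take the largest $n$ with $4^n\le M$, so that $K=4^{n-2}>M/64$. If $m\le\sqrt M/16$, a context repeats with probability at most $m^2/(2K)\le1/8$. The comparison with the mirror model finishes the proof. ∎

## 6 Causal Layering Algorithms

We now show that the dependence on $q$ and $\gamma$ in Theorem 2.1 is the right one. SOUR does not need accurate conditional entropies. It only needs a score that is at most $h_v$ for sources and greater than $h_v$ for non-sources. Our score is the least entropy of a single distribution that explains the coincidences seen in all contexts.

Fix a block length $\ell\ge2$, and set
$$m=\lceil M^{1-1/(2\ell-1)}\log M\rceil,\qquad\tau=\sqrt{m\log M}.$$
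Given a set $A$, group the $m$ samples by their value $a$ of $A$. Cut each group, in order of arrival, into *blocks* of $\ell$ samples, and discard the remainder. Conditional on the values of $A$ in all samples, the values of $v$ are independent, and those in group $a$ have law $P_a$. Call the value $a$, and each of its blocks, *revealing* for $v$ if $H(P_a)\ge h_v+3\gamma/4$.

**Lemma 5.** *Fix $q,\gamma,\ell$. There is $c>0$ such that the following holds with probability $1-o(1)$ as $M\to\infty$, uniformly over models. For every ancestral $A$ and every non-source $v$ after $A$, at least $c\,\tau\log M$ blocks are revealing.*

*Proof.* Fix $A$ and $v$. The average of $H(P_a)$ is at least $h_v+\gamma$, and $H(P_a)\le\log q$. So the revealing values have total probability at least $w=\gamma/(4\log q)$. Since $A$ takes at most $M$ values, the revealing values with $\Pr[A=a]\ge w/(2M)$ have total probability at least $w/2$.

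Let $\lambda=m\Pr[A=a]$, and take $M$ large enough that $4\ell\le m\le M$. If $\lambda\ge2\ell$, the expected number of blocks in group $a$ is at least $\lambda/\ell-1\ge\lambda/(2\ell)$. Otherwise $\Pr[A=a]\le1/2$, and the group has exactly $\ell$ samples with probability at least $(\lambda/\ell)^\ell e^{-4\ell}$. In both cases the expectation is $\Omega_\ell(\lambda\min\{1,\lambda\}^{\ell-1})$. Summing over $a$, the expected number of revealing blocks is
$$\Omega_\ell\!\left(\frac{wm}2\Big(\frac{wm}{2M}\Big)^{\ell-1}\right)=\Omega_{\ell,w}\big(\tau(\log M)^{\ell-1}\big).$$
Changing one sample changes this number by at most $1$. By McDiarmid's inequality, it is within $\tau$ of its mean except with probability $2M^{-2}$. A union bound over the at most $n2^n\le M\log_2M$ pairs $(A,v)$ completes the proof. ∎

For the noise entropy assumptions, take
$$k=\min\{q,\ 4\lceil(q/\gamma)^{1/3}\rceil\},\qquad\ell=2k.$$
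By Theorem 1.1, $\Delta(q,k)\le\gamma/2$. Split each block into two halves. For $2\le j\le k$, let $C_j$ be the indicator that the first $j$ values of $v$ in the first half coincide. Define $C_j'$ in the same way for the second half. For a distribution $\nu$ on $[q]$, let
$$\Phi_{A,v}(\nu)=\sum_{\text{blocks}}\sum_{j=2}^k\big(C_j-p_j(\nu)\big)\big(C'_j-p_j(\nu)\big),$$
$$\widehat H(v|A)=\min\{H(\nu):\Phi_{A,v}(\nu)\le3k\tau\},$$
where the minimum of the empty set is $\infty$.

For the noise distribution assumptions, take $\ell=2$. Let $t_A$ be the number of blocks, and let $d_{A,v}$ be the number of blocks in which the two values of $v$ differ. The scores are:

| Assumption | $\mathrm{score}(v,A)$ |
|---|---|
| 2.1 | $\widehat H(v\mid A)-h_v$ |
| 2.2 | $\widehat H(v\mid A)$ |
| 3.1 | $d_{A,v}-t_A(1-p_2(\nu_v))$ |
| 3.2 | $d_{A,v}$ |

**Algorithm 1: SOUR from samples**

1. Draw $m$ samples. Set $A\gets\emptyset$, and let $L$ be the empty sequence.
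2. While $A\ne V$, choose $v\notin A$ of minimum $\mathrm{score}(v,A)$, append $\{v\}$ to $L$, and add $v$ to $A$.
3. Return $L$.

**Theorem 3 (correctness of Algorithm 1).** *Fix $q$ and $\gamma$. As $M\to\infty$, Algorithm 1 returns a layering with probability $1-o(1)$, uniformly over models, in each of the following cases.*

- **3.1** *Assumption 2.1 or 2.2 holds, and $m=\lceil M^{1-1/(4k-1)}\log M\rceil$.*
- **3.2** *Assumption 3.1 or 3.2 holds, and $m=\lceil M^{2/3}\log M\rceil$.*

*Proof.* We show that, for all ancestral $A$ simultaneously, every minimizer of the score is a source after $A$. The theorem then follows by induction on the iterations.

For each pair $(A,v)$, condition on the values of $A$ in the samples. Each of $\sum C_j$, $\sum C_j'$, $\sum C_jC_j'$ and $d_{A,v}$ is then a sum of at most $m$ independent indicators. By Hoeffding's inequality, it is within $\tau$ of its conditional mean except with probability $2M^{-2}$. By a union bound, we may assume that this holds for all these sums and all pairs $(A,v)$, and that the conclusion of Lemma 5 holds.

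**3.1.** The two halves of a block are conditionally independent. Expanding the products in $\Phi_{A,v}$ therefore gives, for every $\nu$,
$$\Big|\Phi_{A,v}(\nu)-\sum_{\text{blocks}}\sum_{j=2}^k\big(p_j(P_a)-p_j(\nu)\big)^2\Big|\le3k\tau,\tag{7}$$
where $a$ is the value of $A$ in the block.

If $v$ is a source after $A$, then by Lemma 1 the double sum vanishes at $\nu=\nu_v$. Hence $\widehat H(v|A)\le h_v$.

Now let $v$ be a non-source. The pairs of distributions on $[q]$ whose entropies differ by at least $3\gamma/4$ form a compact set. Since $\Delta(q,k)\le\gamma/2$, there is $\delta=\delta(q,\gamma)>0$ such that $\sum_{j=2}^k(p_j(\alpha)-p_j(\beta))^2\ge\delta$ on this set. If $H(\nu)\le h_v$, every revealing block thus contributes at least $\delta$ to the double sum in (7). For large $M$,
$$\Phi_{A,v}(\nu)\ge\delta c\,\tau\log M-3k\tau>3k\tau.$$
Hence $\widehat H(v|A)>h_v$.

This proves the claim under Assumption 2.1. Under Assumption 2.2, a non-source $v$ has an ancestor $u$ that is a source after $A$, and
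$$\widehat H(u|A)\le h_u\le h_v<\widehat H(v|A).$$
So $v$ is not a minimizer.

**3.2.** The function $p_2$ is symmetric and strictly convex. If $P$ is a mixture of rearrangements of $\nu$, then $p_2(P)\le p_2(\nu)$, with equality only if $P$ is itself a rearrangement. The possible $\nu$ and mixture weights form a compact set. So there is $\delta=\delta(q,\gamma)>0$ such that $p_2(P)\le p_2(\nu)-\delta$ whenever $H(P)\ge H(\nu)+3\gamma/4$.

By Lemma 1, the quantity $d_{A,v}-t_A(1-p_2(\nu_v))$ is therefore at most $\tau$ for a source, and at least $\delta c\,\tau\log M-\tau$ for a non-source. For large $M$, this proves the claim under Assumption 3.1. Under Assumption 3.2, the subtracted term is the same for all $v$ and can be omitted. ∎

We finish by combining the upper and lower bounds.

**Theorem 4 (sample complexity of layering).** *Let $\kappa=\min\{q,(q/\gamma)^{1/3}\}$.*

- **4.1** *Fix $q,\gamma$ with $\kappa\ge400$. Under any one of Assumptions 2.1–2.4, for all sufficiently large $M$,*
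$$M^{1-400/\kappa}\le m^*\le M^{1-1/(20\kappa)}.$$
- **4.2** *Fix $q\ge15$ and $\gamma$. Under Assumption 3.1 or 3.2, for all sufficiently large $M$,*
$$\sqrt M/16\le m^*\le\lceil M^{2/3}\log M\rceil.$$
- **4.3** *Let $n\ge4$ and $Q=q^{n-1}$, and suppose $q\ge260\lceil\log Q\rceil^3$. Under Assumption 2.1,*
$$\Omega\big(Q/\log^2Q\big)\le m_n^*\le O_\gamma\big(Q/\log Q\big).$$
*The upper bound is attained by SOUR with its oracle replaced by an entropy estimator.*

*The three upper bounds hold for every $q\ge2$.*

*Proof.* **4.1.** In Theorem 3.1 we have $k\le5\kappa$, so $1/(4k-1)>1/(20\kappa)$. This gives the upper bound. For the lower bound, apply Theorem 2.1 with $k=\lfloor\kappa/400\rfloor$. Then $20r\le200k+60480\gamma k^3\le q$, and $1/(k+1)<400/\kappa$.

**4.2.** Combine Theorems 2.3 and 3.2.

**4.3.** Apply Theorem 2.2 with $k=\lceil\log Q\rceil$. Then $r\le13k^3$, so $q\ge20r$. Since $Q^{1/(k+1)}\le e$, we get $m_n^*>kQ/(220\,e\,r)=\Omega(Q/\log^2Q)$.

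For the upper bound, we use Wu and Yang (2016, Theorem 1 and equation (4)): for fixed $\varepsilon$, the entropy of a distribution on at most $x\ge2$ points can be estimated within $\varepsilon$, with probability $0.9$, from $O_\varepsilon(x/\log x)$ samples.

When $j\ge2$ variables remain, SOUR needs $H(A)$ and the $j$ values $H(A\cup\{v\})$. Each is the entropy of a distribution on at most $Q_j=Q/q^{j-2}$ points. Estimate them within $\gamma/5$, taking medians over $O(j)$ fresh batches of samples, so that the iteration fails with probability at most $2^{-j-1}$. If it does not fail, every $H(v|A)$ is known within $2\gamma/5$, and any minimizer of the estimate of $H(v|A)-h_v$ is a source. The last variable needs no samples.

The total failure probability is at most $1/4$. Since $\sqrt x/\log x$ is increasing up to a constant factor on $x\ge2$, we have $Q_j/\log Q_j=O(2^{-j/2}Q/\log Q)$. The number of samples is therefore
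$$\sum_{j=2}^nO_\gamma\big(jQ_j/\log Q_j\big)=O_\gamma(Q/\log Q).\qquad∎$$

## 7 Conclusion

With an entropy oracle, the layering algorithms of Feigenbaum et al. lose nothing when noise distributions are replaced by noise entropies. With samples, every algorithm loses a polynomial factor in $M$ once $q$ is large. Known or identical distributions allow an exponent of at most $2/3$, whereas known, equal or monotone entropies give $1-\Theta(1/\kappa)$. Entropy estimation can be beaten by a polynomial factor for fixed alphabets, but by at most a logarithmic factor for large alphabets and known entropies.

Three gaps remain: the constant in $\Theta(1/\kappa)$, the exact exponent between $1/2$ and $2/3$ for identical noise, and the logarithmic factor in Theorem 4.3. Our hard models also rely on two variables of large in-degree and on arbitrary permutations of the noise. We do not know the corresponding exponent when the noise is required to be additive.
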